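\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\BB{\mathbb{B}}
\newcommand\F{\mathcal{F}}
\newcommand\MI{\mathcal{I}}
\newcommand\conn{\leftrightarrow}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Mutual Information and the Area Law\\ in Planar Critical Ising Field Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mutual information quantifies the full statistical dependence between two regions of a field theory. We study it at an interacting fixed point: the critical Ising model on the square lattice, in the plane or in a smooth bounded simply connected domain with plus or free boundary conditions. For two disjoint compact sets with piecewise $C^1$ boundaries, we prove that the mutual information between the spins converges to that of the continuum magnetization field. The limit is finite, conformally invariant and determined by the two boundaries. For a region $A$ with $C^1$ boundary, separated from its surroundings by a gap of width $\delta\to0$, it is asymptotic to $\kappa_1|\partial A|/\delta$. The same holds for the R\'enyi divergence of each order $\alpha\in(0,\infty)$, with a coefficient $\kappa_\alpha$. We show that $\kappa_2=\pi/24$, which is half the value for a free scalar field, and that $0<\kappa_1<\pi/24$, so that the Shannon coefficient is also strictly below its free value.
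\end{abstract}

\tableofcontents

\section{Introduction}

Entropic quantities are now a standard probe of many-body systems and field theories. Their best known property is the area law, according to which the information shared by a region and its surroundings grows with the size of the boundary. For lattice Gibbs measures, an upper bound of this kind holds very generally \cite{WVHC}. That bound counts lattice sites, so it diverges in the continuum limit. To obtain a quantity of the continuum theory, one leaves a gap of width $\delta$ between the regions and removes the cut-off before sending $\delta$ to zero, as is done for quantum fields in \cite{CHMY}.

Schr\"ofl and Floerchinger \cite{SF} studied this quantity for Gaussian statistical field theories. They proved that the mutual information of two separated bounded regions is finite, and that it is infinite for touching rectangles. They also argued formally that it equals the mutual information of the two boundaries. Since their explanation is the Markov property, they conjectured that such features survive in interacting theories. In one dimension they found the value $-\frac12\log(1-e^{-2m\delta})$ for a field of mass $m$. Applied to each Fourier mode, this formula gives
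\begin{equation}\label{eq:free}
-\frac12\int_\R\log\bigl(1-e^{-2|k|\delta}\bigr)\frac{dk}{2\pi}=\frac{\pi}{24\,\delta}
\end{equation}
per unit length for two parallel lines in the massless planar free field. For Gaussian variables the R\'enyi divergence of order two is twice as large, which gives $\pi/(12\delta)$.

A demanding test of the conjecture is a theory that remains non-Gaussian at arbitrarily short distances. The basic example is the critical planar Ising model. Its spins converge to a conformally covariant random distribution, the magnetization field \cite{CGN,CHI}; see \cite{AHL,CGS} for recent work on its structure. This does not imply that the mutual information converges, because mutual information is only lower semicontinuous under convergence in law. Two regions could share information that is stored in microscopic spin patterns and is invisible to the field.

Earlier work on the mutual information of this model mostly concerns adjacent lattice regions and spin chains. It uses numerics \cite{WTV,LG,Ste}, replica methods \cite{SIFM,KMV} and expansions \cite{Raj}. Closest to our setting are the logarithmic laws for adjacent intervals found numerically in \cite{LG,Ste}. The coefficient obtained in \cite{Ste} is close to the central charge but differs from it, so Shannon quantities should not be expected to follow from the conformal anomaly alone. We are not aware of a published proof of convergence, or of a sharp area law, for separated two-dimensional regions at a non-Gaussian fixed point.

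We prove both for the square lattice Ising model at its critical temperature and in zero field. Throughout, $\Omega$ is either $\R^2$ or a bounded simply connected domain with smooth boundary and plus or free boundary conditions. We write $I_\alpha$ for the R\'enyi divergence of order $\alpha$ of a joint law from the product of its marginals, so that $I_1$ is the mutual information. The corresponding quantity for the magnetization field on two compact sets is $\MI_\alpha(A:B)$.

\begin{theorem*}[Theorem \ref{thm:limit}]
Let $A,B\subset\Omega$ be disjoint compact sets and $\alpha\in(0,\infty)$. Then $\MI_\alpha(A:B)$ is finite, conformally invariant and equal to $\MI_\alpha(\partial A:\partial B)$. If $A$ and $B$ are piecewise $C^1$, with discretizations $A_a,B_a\subset a\Z^2$ as in Definition \ref{def:tame}, then
\[
\lim_{a\to0}I_\alpha(\sigma_{A_a}:\sigma_{B_a})=\MI_\alpha(A:B).
\]
\end{theorem*}

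\begin{theorem*}[Theorems \ref{thm:area} and \ref{thm:coefficient}]
For each $\alpha\in(0,\infty)$ there is a constant $\kappa_\alpha\in(0,\infty)$ with the following property. If $A\subset\Omega$ is the compact closure of an open set with $C^1$ boundary, and $B_\delta=\{x:\delta\le\dist(x,A)\le2\delta\}$, then
\[
\lim_{\delta\to0}\delta\,\MI_\alpha(A:B_\delta)=\kappa_\alpha|\partial A|.
\]
Moreover, $\kappa_1<\kappa_2=\pi/24$.
\end{theorem*}

Thus the area law persists at the Ising fixed point, with a different coefficient. At order two, the ratio to the free value is the central charge $1/2$. We do not obtain a closed form for $\kappa_1$.

The main step is to show that finitely many noisy measurements of the block magnetization in a collar make the spins on its two sides almost independent, uniformly in the lattice spacing. The proof combines several known ideas. Observation through Gaussian noise is stochastic localization \cite{Eldan,EM}. It was combined with the Ding--Song--Sun inequality \cite{DSS} by Bauerschmidt and Dagallier \cite{BD}. The conditional law is a random field Ising model, with the scaling of the field identified in \cite{CSZ}. We represent its covariances by disagreement percolation \cite{CMR,AHP}. We then compare the size of a crossing cluster with a bound on the total variance, following the pattern of \cite{AW,DX,AHP}.

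\emph{Outline.} Section \ref{sec:ising} collects known facts about the model. Section \ref{sec:info} introduces the information-theoretic quantities and bounds them uniformly in the external field. Section \ref{sec:main} contains the main results. Estimates on percolation, replica overlaps and boundary layers are proved in Appendices \ref{app:percolation} to \ref{app:layers}.

\emph{Notation and Conventions.} We write $\BB(x,r)$ for an open disc and $K^r$ for the open $r$-neighbourhood of $K$. The spins at the lattice points of a set $X$ are denoted by $\sigma_X$. The box $\Lambda_n(b)$ has centre $b$ and a side of $2n$ lattice spacings, and $\Lambda_n=\Lambda_n(0)$. The constants $c,C>0$ may change from line to line and never depend on the mesh $a$.

\section{Ising Field Theory}\label{sec:ising}

This Section contains only known results.

\subsection{The Lattice Model}

By an \emph{Ising measure} on a finite graph we mean a probability measure proportional to
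\[
\exp\Bigl[\beta\sum_{xy}\sigma_x\sigma_y+\sum_xg_x\sigma_x\Bigr],\qquad\sigma_x=\pm1,\qquad\beta=\tfrac12\log(1+\sqrt2),
\]
where the first sum runs over edges and the real field $g$ is arbitrary. Conditioning on some spins gives an Ising measure on the remaining graph. We use the same name for infinite volume limits. Unless stated otherwise, $\sigma$ has the zero-field law $\PP$ on $\Omega\cap a\Z^2$ with the chosen boundary conditions. For $\Omega=\R^2$ we call it the \emph{plane measure} and write $\langle\cdot\rangle$ for its expectation. We need the following facts.

\begin{itemize}
\item[(F1)] Ising measures and their marginals satisfy $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$. In particular, they are positively associated \cite{KR}.
\item[(F2)] If $g=0$, all spin correlations are non-negative and increase when edges are added (Griffiths' inequalities). They are bounded above by the moments of the centred Gaussian vector with the same covariance \cite{New}.
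\item[(F3)] For every field $g$, the covariance $\Cov(\sigma_x,\sigma_y)$ is at most its value at $g=0$ \cite[Cor.~1.3]{DSS}.
\item[(F4)] In the associated random-cluster model on $\Z^2$ \cite{Gri}, the following holds uniformly in the boundary conditions. A rectangle of fixed aspect ratio has a dual crossing in the long direction with probability at least $c$. The centre of $\Lambda_n$ is connected to $\partial\Lambda_n$ with probability at most $Cn^{-1/8}$ \cite{DHN}.
\item[(F5)] The kernel $a^{-1/4}\langle\sigma_x\sigma_y\rangle$ lies between two constant multiples of $(a+|x-y|)^{-1/4}$. As $a\to0$, it converges off the diagonal to a multiple of $|x-y|^{-1/4}$ \cite{MW,CHI}.
\end{itemize}

\subsection{The Magnetization Field}\label{sec:field}

The distributions $\Phi_a(f)=a^{15/8}\sum_xf(x)\sigma_x$ converge in law to the magnetization field $\Phi$ \cite[Thms.~1.2 and 1.3]{CGN}. By approximation in $L^2$, indicator functions of squares inside $\Omega$ may be included among the test functions.

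A conformal map between two of our bounded domains, with the same type of boundary conditions, carries one field to the other multiplied by a smooth positive function \cite[Thm.~1.8]{CGN}. The field in the plane is covariant in the same sense under M\"obius maps, away from the pole. Indeed, its correlation functions are covariant \cite{CHI,Dub}, and they determine its law by (F2).

For open $U$, let $\F(U)$ be the completed $\sigma$-algebra generated by $\Phi(f)$ with $f\in C_0^\infty(U)$. For compact $K$, let $\F(K)=\bigcap_{r>0}\F(K^r)$.

\section{Information Theory and Mixing}\label{sec:info}

\subsection{Information Density and Mutual Information}

For random elements $U$ and $V$, the \emph{information density} $\imath(U:V)$ is the logarithm of the density of their joint law with respect to the product of the marginals. We set
\[
I(U:V)=I_1(U:V)=\EE[\imath],\qquad I_\alpha(U:V)=\frac1{\alpha-1}\log\EE\bigl[e^{(\alpha-1)\imath}\bigr]\quad(\alpha\ne1).
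\]
The same definitions apply to $\sigma$-algebras, and $\MI_\alpha(A:B)=I_\alpha(\F(A):\F(B))$. For $\alpha\neq1$, this is not the combination of R\'enyi entropies studied in \cite{Ste,SIFM}.

Each $I_\alpha$ is additive over independent pairs and decreases when $U$ and $V$ are processed separately. It is lower semicontinuous under weak convergence and continuous along increasing $\sigma$-algebras \cite{EH}. Conditional densities are defined from conditional laws, and $I(U:V|W)=\EE[\imath(U:V|W)]$. They satisfy the chain rule
\[
\imath(U,U':V|W)=\imath(U:V|W)+\imath(U':V|U,W).
\]

If $|\imath(U:V)|\le M$ and $U',V'$ are functions of $U,V$, respectively, then
\begin{equation}\label{eq:orders}
0\le I_\alpha(U:V)-I_\alpha(U':V')\le C_{M,\alpha}\bigl[I(U:V)-I(U':V')\bigr].
\end{equation}
To see this, work under the product law. There $k'=e^{\imath(U':V')}$ is a conditional expectation of $k=e^{\imath(U:V)}$, and both lie in $[e^{-M},e^M]$. By Taylor's formula, $|\EE[k^\alpha-k'^\alpha]|\le C\,\EE[(k-k')^2]$ and $\EE[k\log k-k'\log k']\ge c\,\EE[(k-k')^2]$.

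\subsection{Bounds for Arbitrary External Fields}

Let $X,Y$ be disjoint vertex sets, let $p$ be the law of $(\sigma_X,\sigma_Y)$, and write $\pm$ for the constant configurations. Define
\[
J(X,Y)=\log\frac{p(+,+)\,p(-,-)}{p(+,-)\,p(-,+)}.
\]

\begin{lemma}\label{lem:J}
For every Ising measure on a finite graph, $|\imath(\sigma_X:\sigma_Y)|\le2J(X,Y)\le2J^0(X,Y)$, where $J^0$ is the value of $J$ at $g=0$.
\end{lemma}
\begin{proof}
By (F1), $\log[p(x,y)p(-,-)/(p(x,-)p(-,y))]$ is increasing in $x$ and in $y$. It therefore takes values in $[0,J]$. Hence $p(x,y)p(x',y')$ and $p(x,y')p(x',y)$ differ by a factor of at most $e^{2J}$. Summing over $x'$ and $y'$ gives the first inequality.

Now contract $X$ and $Y$ to vertices $u$ and $v$. The law of $(\sigma_u,\sigma_v)$ is proportional to $\exp[\frac J4\sigma_u\sigma_v+g'\sigma_u+g''\sigma_v]$ for some $g',g''$. After adding the fields $-g'$ and $-g''$ at $u$ and $v$, the covariance of these spins is $\tanh(J/4)$. By (F3), it is at most $\tanh(J^0/4)$.
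\end{proof}

\begin{proposition}\label{prop:mixing}
There are absolute constants $C,\nu>0$ with the following property. Consider an Ising measure on a subgraph of $a\Z^2$. Let $X$ be covered by finitely many discs $\BB(x_i,r_i)$, let $R_i\ge2r_i\ge2a$, and put $E=\sum_i(r_i/R_i)^\nu$.
\begin{enumerate}
\item If $Y$ avoids all the discs $\BB(x_i,R_i)$, then $|\imath(\sigma_X:\sigma_Y|\sigma_Z)|\le CE$ for every vertex set $Z$.
\item If a second Ising measure has the same edges and fields at all vertices of $\bigcup_i\BB(x_i,R_i)$, then the two laws of $\sigma_X$ differ by a factor of at most $e^{CE}$.
\end{enumerate}
The same holds on a cylinder in which the discs $\BB(x_i,R_i)$ are embedded.
\end{proposition}
\begin{proof}
By passing to limits, we may assume that the graph is finite. By the chain rule, it suffices to prove the first claim for one disc. Apply Lemma \ref{lem:J} to the conditioned measure. By (F2), $J^0$ increases if we restore all deleted edges and enlarge $X$ and $Y$ to $\BB(x,r)$ and the complement of $\BB(x,R)$. In that case, $e^{-J^0/2}$ is the probability that the annulus has no open crossing in the wired random-cluster model. By (F4), applied in dyadic annuli, this probability is at least $\max\{c,1-C(r/R)^\nu\}$.

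For the second claim, let $Y$ be the outer vertex boundary of $\bigcup_i\BB(x_i,R_i)$. Both laws of $\sigma_X$ are mixtures of the same conditional laws given $\sigma_Y$. These conditional laws are comparable with each other by the first claim.
\end{proof}

\section{Mutual Information in Ising Field Theory}\label{sec:main}

\subsection{Screening by Noisy Measurements}

The lattice Markov property says that the spins in a collar make its two sides conditionally independent. We show that a bounded number of macroscopic measurements almost achieves the same.

\begin{proposition}\label{prop:screening}
Let $K$ be compact, $\overline{K^{5r}}\subset\Omega$ and $\varepsilon>0$. There are finitely many disjoint squares $Q_j$ with closures in $K^{4r}$, and a number $t>0$, such that
\[
\limsup_{a\to0}I(\sigma_{K^r}:\sigma_{\Omega\setminus K^{4r}}\,|\,\zeta)\le\varepsilon,\qquad\zeta_j=\Phi_a(1_{Q_j})+\xi_j.
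\]
Here the $\xi_j$ are independent centred Gaussian variables, independent of $\sigma$, with variances $a^2|Q_j\cap a\Z^2|/t$.
\end{proposition}

The proof uses the disagreement percolation $\omega$ associated with an Ising measure, see Appendix \ref{app:percolation}. It is positively associated for every field, and its law $\mathbf P$ satisfies
\begin{equation}\label{eq:cov}
\Cov(\sigma_x,\sigma_y)=4\,\mathbf P(x\conn y),\qquad x\ne y.
\end{equation}
Let $G_n(b)$ be the increasing event that $\omega$ has a circuit in $\Lambda_{3n}(b)$ around the interior of $\Lambda_n(b)$, and that at least $c_0n^{15/8}$ vertices of $\Lambda_n(b)$ are connected to $\partial\Lambda_{3n}(b)$. Lemma \ref{lem:mass} provides an absolute constant $c_0>0$ for which this event has probability at least $c_0$ under the plane measure.

\begin{proof}
Let $X$ be the set of vertices in $K^r$, and let $Y$ be the outer vertex boundary of $K^{4r}$. By the Markov property, we may replace $\Omega\setminus K^{4r}$ by $Y$. Fix a finite union $W$ of squares from one grid such that
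\[
\{2r\le\dist(\cdot,K)\le3r\}\subset W\subset\{3r/2\le\dist(\cdot,K)\le7r/2\}.
\]
Constants in this proof may depend on $K$, $r$ and $W$. For $t>0$, put $\theta=ta^{7/4}$ and observe
\begin{equation}\label{eq:obs}
h_x=\theta\sigma_x+B_x(\theta),\qquad x\in W,
\end{equation}
where the $B_x$ are independent standard Brownian motions. Given $h$, the spins follow the Ising measure with the additional field $h$.

\emph{Step 1: Reduction to two spins.} Let $J(h)$ be the value of $J(X,Y)$ given $h$. Let $\hat\PP$ be the zero-field Ising measure on the vertices of $K^{4r}\cup Y$, with $X$ contracted to a vertex $u$ and $Y$ to a vertex $v$. We make the observation \eqref{eq:obs} under $\hat\PP$ as well. The function $J(h)$ is the same in both models, because it is a ratio of partition functions of the region between $X$ and $Y$.

By Proposition \ref{prop:mixing}, the laws of $\sigma_W$ under $\PP$, under $\hat\PP$, and under $\hat\PP$ given $(\sigma_u,\sigma_v)$ differ by bounded factors. Also $J(0)\le4\sup|\imath(\sigma_X:\sigma_Y)|\le C$. By spin flip symmetry, all four values of $(\sigma_u,\sigma_v)$ therefore have $\hat\PP$-probability at least $c$. By Bayes' rule, this remains true given $\sigma_W$, and hence given $h$. Writing $p$ for the conditional probabilities given $h$, we find
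\[
\Cov^h(\sigma_u,\sigma_v)=4\,p(+,-)\,p(-,+)\,(e^{J(h)}-1)\ge cJ(h),
\]
where a superscript $h$ refers to $\hat\PP(\cdot|h)$. Lemma \ref{lem:J} now gives
\begin{equation}\label{eq:chi}
I(\sigma_X:\sigma_Y|h)\le2\,\EE[J(h)]\le C\chi(t),\qquad\chi(t)=\hat\EE\bigl[\Cov^h(\sigma_u,\sigma_v)\bigr].
\end{equation}

\emph{Step 2: Good boxes.} Let $\eta>0$ be a small absolute constant. Put $s=(\eta/t)^{4/7}$ and $n=\lfloor s/a\rfloor$. We take $t$ so large that $s\le r/100$, and then $a\le s$. Thus $\eta/4\le\theta n^{7/4}\le\eta$.

Consider the centres $b\in2na\Z^2$ with $\Lambda_{12n}(b)\subset W$. Call $b$ \emph{good} if $G_n(b)$ has probability at least $c_0/2$ for the plane measure with the added field $h1_{\Lambda_{6n}(b)}$. The event $G_n(b)$ involves only the spins in $\Lambda_{3n}(b)$. Hence Proposition \ref{prop:mixing} gives
\begin{equation}\label{eq:good}
\mathbf P^h(G_n(b))\ge c\qquad\text{for every good }b.
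\end{equation}

Condition $\hat\PP$ on all spins and noises outside $\Lambda_{12n}(b)$. The law of the spins in $\Lambda_{6n}(b)$ is then at most an absolute constant times their law under the plane measure. By Lemma \ref{lem:good}, the conditional probability that $b$ is bad is at most a number $\epsilon(\eta)$ that tends to zero with $\eta$.

Put $m=\lfloor r/(10s)\rfloor$. Every lattice path from $u$ to $v$ crosses $\{9r/4\le\dist(\cdot,K)\le11r/4\}$. The boxes $\Lambda_n(b)$ that it meets therefore contain a chain of $m$ distinct boxes of the above kind, each touching the next. There are at most $Cs^{-2}8^m$ such chains. Among any $m/2$ centres, at least $m/338$ have pairwise disjoint boxes $\Lambda_{12n}(b)$. So the probability that some chain contains at least $m/2$ bad boxes is at most
\[
Cs^{-2}16^m\epsilon(\eta)^{m/338}\le Cs^{-2}2^{-m}=:e(t),
\]
once $\eta$ is fixed small enough. Note that $e(t)\to0$ as $t\to\infty$. Let $\mathcal G$ be the event, determined by $h$, that there is no such chain.

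\emph{Step 3: A differential inequality.} Let $E_b$ be the increasing event that $u\conn v$ and $u\conn\Lambda_n(b)$ in $\omega$. On $E_b\cap G_n(b)$, planarity forces the circuit to belong to the cluster of $u$. That cluster then contains at least $c_0n^{15/8}$ vertices of $\Lambda_n(b)$.

Put $\pi_x=\mathbf P^h(x\conn u\conn v)$. Each vertex lies in at most four boxes $\Lambda_n(b)$. Positive association and \eqref{eq:good} show that, on $\mathcal G$,
\begin{equation}\label{eq:mass}
\sum_{x\in W}\pi_x\ge cn^{15/8}\sum_{b\text{ good}}\mathbf P^h(E_b)\ge cn^{15/8}m\,\mathbf P^h(u\conn v).
\end{equation}

The conditional mean $M_u=\hat\EE[\sigma_u|h]$ is a martingale in $\theta$. It obeys the filtering equation $dM_u=\sum_{x\in W}\Cov^h(\sigma_u,\sigma_x)\,d\tilde B_x$, where the $\tilde B_x$ are independent Brownian motions \cite{EM}. The same holds for $v$, with the same $\tilde B$. Since $\chi=\hat\EE[\sigma_u\sigma_v]-\hat\EE[M_uM_v]$, we obtain from \eqref{eq:cov} that
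\[
-t\chi'(t)=\theta\sum_{x\in W}\hat\EE\bigl[\Cov^h(\sigma_u,\sigma_x)\Cov^h(\sigma_x,\sigma_v)\bigr]\ge16\,\theta\,\hat\EE\Bigl[\sum_{x\in W}\pi_x^2\Bigr].
\]
The set $W$ has at most $Ca^{-2}$ vertices, and $m\ge c/(na)$. The Cauchy--Schwarz inequality and \eqref{eq:mass} give
\[
-t\chi'(t)\ge c\,\theta a^2n^{15/4}m^2\,\hat\EE\bigl[\mathbf P^h(u\conn v)^21_{\mathcal G}\bigr]\ge c\,\theta n^{7/4}\bigl(\chi(t)-4e(t)\bigr)_+^2.
\]
Because $\theta n^{7/4}\ge\eta/4$, the last prefactor is at least some $c_1>0$ that is independent of $t$ and $a$.

Given $\varepsilon'>0$, choose a large $t_1$ such that $4e(t)\le\varepsilon'/2$ for $t\ge t_1$. As long as $\chi(t)>\varepsilon'$, we have $-t\chi'(t)\ge c_1\varepsilon'^2/4$. The function $\chi$ is decreasing and at most $1$. Hence $\chi(t)\le\varepsilon'$ at $t=t_1\exp[4/(c_1\varepsilon'^2)]$, for all small $a$. By \eqref{eq:chi}, we may fix $t$ such that $I(\sigma_X:\sigma_Y|h)\le\varepsilon/2$ for all small $a$.

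\emph{Step 4: Finitely many measurements.} Divide $W$ into squares $Q_j$ of side $\ell$. Let $\Pi$ be the orthogonal projection onto the lattice functions that are constant on each $Q_j$. The chain rule gives
\[
I(\sigma_X:\sigma_Y|\Pi h)\le I(\sigma_X:\sigma_Y|h)+I(h:\sigma_Y|\Pi h).
\]
By Lemma \ref{lem:modes}, we can fix $\ell$ such that the last term is at most $\varepsilon/2$ for all small $a$. Finally, $\Pi h$ is equivalent to the vector with entries $t^{-1}a^{1/8}\sum_{x\in Q_j}h_x$, which is $\zeta$.
\end{proof}

\subsection{The Continuum Limit}

\begin{definition}\label{def:tame}
A compact set $K$ is \emph{piecewise $C^1$} if $\partial K$ is a finite union of simple regular $C^1$ arcs that meet only at their endpoints. A \emph{discretization} of $K$ is a set $K_a\subset K^{2a}\cap a\Z^2$ that contains $K\cap a\Z^2$ and at least one endpoint of every edge meeting $K$.
\end{definition}

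The definition includes sets without interior, such as line segments.

\begin{theorem}\label{thm:limit}
Let $A,B\subset\Omega$ be disjoint compact sets and $\alpha\in(0,\infty)$. Then $\MI_\alpha(A:B)$ is finite and
\begin{equation}\label{eq:thick}
\MI_\alpha(A:B)=\lim_{r\to0}\liminf_{a\to0}I_\alpha(\sigma_{A^r}:\sigma_{B^r})=\lim_{r\to0}\limsup_{a\to0}I_\alpha(\sigma_{A^r}:\sigma_{B^r}).
\end{equation}
It equals $\MI_\alpha(\partial A:\partial B)$. It is invariant under the conformal maps of Section \ref{sec:field}; in the plane, these are the M\"obius maps with pole outside $A\cup B$. If $A$ and $B$ are piecewise $C^1$, then $I_\alpha(\sigma_{A_a}:\sigma_{B_a})\to\MI_\alpha(A:B)$ for all discretizations $A_a$ and $B_a$.
\end{theorem}
\begin{proof}
Fix $r_0$ such that $A^{r_0}$ and $B^{r_0}$ have disjoint closures in $\Omega$. Proposition \ref{prop:mixing} gives $|\imath(\sigma_{A^{r_0}}:\sigma_{B^{r_0}})|\le M$, uniformly in small $a$. Such a two-sided comparison of measures survives separate processing and weak limits. It therefore holds for all pairs considered below, and for $\F(A^{r_0})$ and $\F(B^{r_0})$. This proves finiteness.

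As $r\downarrow0$, the conditional expectations onto $\F(A^r)$ and $\F(B^r)$ converge strongly in $L^2$, and so does their tensor product. Applying it to the bounded density at $r_0$, we get
\begin{equation}\label{eq:germ}
\MI_\alpha(A^r:B^r)\downarrow\MI_\alpha(A:B).
\end{equation}
Lower semicontinuity, applied to finite families of test functions, gives
\begin{equation}\label{eq:lower}
\MI_\alpha(A^r:B^r)\le\liminf_{a\to0}I_\alpha(\sigma_{A^r}:\sigma_{B^r}).
\end{equation}

For the converse, let $5r<r_0$. Take $\zeta_A$ and $\zeta_B$ from Proposition \ref{prop:screening}, with independent noises. By the chain rule,
\[
I(\sigma_{A^r},\zeta_A:\sigma_{B^r},\zeta_B)-I(\zeta_A:\zeta_B)=I(\sigma_{A^r}:\sigma_{B^r},\zeta_B|\zeta_A)+I(\zeta_A:\sigma_{B^r}|\zeta_B).
\]
Each term on the right has upper limit at most $\varepsilon$. By \eqref{eq:orders}, $I_\alpha(\sigma_{A^r}:\sigma_{B^r})\le I_\alpha(\zeta_A:\zeta_B)+C\varepsilon+o(1)$.

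The law of $(\zeta_A,\zeta_B)$ is the convolution of a weakly convergent law with a convergent non-degenerate Gaussian. Its density thus converges pointwise and in $L^1$. Since the information density is bounded, $I_\alpha(\zeta_A:\zeta_B)$ converges to the same quantity formed with $\Phi$. The latter is at most $\MI_\alpha(A^{4r}:B^{4r})$. As $\varepsilon$ is arbitrary,
\[
\limsup_{a\to0}I_\alpha(\sigma_{A^r}:\sigma_{B^r})\le\MI_\alpha(A^{4r}:B^{4r}).
\]
Together with \eqref{eq:germ} and \eqref{eq:lower}, this proves \eqref{eq:thick}.

For $a<r$, the Markov property allows us to replace $A^r$ and $B^r$ on the lattice by $(\partial A)^r$ and $(\partial B)^r$. So \eqref{eq:thick} gives the reduction to the boundaries. Conformal invariance follows from covariance, because multiplying $\Phi$ by a smooth positive function changes none of the $\sigma$-algebras.

Finally, for piecewise $C^1$ sets,
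\[
I(\sigma_{A^r}:\sigma_{B^r})-I(\sigma_{A_a}:\sigma_{B_a})=I(\sigma_{A^r}:\sigma_{B^r}|\sigma_{A_a})+I(\sigma_{A_a}:\sigma_{B^r}|\sigma_{B_a}).
\]
By Lemma \ref{lem:layer}, this tends to zero as $a\to0$ and then $r\to0$. The last claim follows from \eqref{eq:orders} and \eqref{eq:thick}.
\end{proof}

\subsection{The Area Law}

We will cut a narrow gap into patches. The following Lemma controls the errors.

\begin{lemma}\label{lem:add}
The following statements hold for compact subsets of $\Omega$, with $C$ depending only on $\alpha$. They also hold for $I_\alpha$ on the lattice, and on a cylinder, if the discs are as in Proposition \ref{prop:mixing}.
\begin{enumerate}
\item Let $(X_i,Y_i)$ be finitely many pairs of disjoint sets. Cover each $X_i\cup Y_i$ by discs $\BB(x,r)$ such that enlarged closed discs $\overline\BB(x,R)$, $R\ge2r$, avoid all other pairs. If $E$ is the sum of $(r/R)^\nu$ over all the discs, then
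\[
\Bigl|\MI_\alpha\Bigl(\bigcup_iX_i:\bigcup_iY_i\Bigr)-\sum_i\MI_\alpha(X_i:Y_i)\Bigr|\le CE.
\]
\item Let $X\subset X'$ be disjoint from $Y$. If $\overline{X'\setminus X}$ is covered by $N$ discs whose closed doubles avoid $Y$, then $0\le\MI_\alpha(X':Y)-\MI_\alpha(X:Y)\le CN$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:thick}, it suffices to work on the lattice. Let $p$ be the joint law of the spins in $\bigcup X_i$ and $\bigcup Y_i$, and let $q$ be the product of its two marginals. Define $p_i$ and $q_i$ likewise for each pair. By Proposition \ref{prop:mixing}, $p/\prod p_i$ and $q/\prod q_i$ lie in $[e^{-CE},e^{CE}]$. This gives the first claim for $\alpha\ne1$, since $I_\alpha=(\alpha-1)^{-1}\log\sum p^\alpha q^{1-\alpha}$. It also gives $|\imath-\sum_i\imath_i|\le CE$, which covers $\alpha=1$. In the second claim, the two information densities differ by $\imath(\sigma_{X'\setminus X}:\sigma_Y|\sigma_X)$, whose modulus is at most $CN$.
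\end{proof}

\begin{theorem}\label{thm:area}
For each $\alpha\in(0,\infty)$ there is $\kappa_\alpha\in(0,\infty)$, independent of $\Omega$ and the boundary conditions, with the following property. Let $A\subset\Omega$ be the compact closure of an open set with $C^1$ boundary. Let $B_\delta\subset\Omega$ be compact, with
\[
\Gamma_\delta=\{\dist(\cdot,A)=\delta\}\subset B_\delta\subset\{\dist(\cdot,A)\ge\delta\}.
\]
Then $\delta\,\MI_\alpha(A:B_\delta)\to\kappa_\alpha|\partial A|$ as $\delta\to0$.
\end{theorem}
\begin{proof}
\emph{Parallel segments.} In the plane, put $i_\alpha(R)=\MI_\alpha([0,R]\times\{0\}:[0,R]\times\{1\})$. Let $R\ge2$. Cut two segments of length $L$ into patches of length $R$, separated by gaps of length $1$. A point of a patch at horizontal distance $d$ from its ends has distance at least $d+1$ from the other patches. Each patch is therefore covered by $C\log R$ discs whose closed doubles avoid the others. Both parts of Lemma \ref{lem:add} give
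\begin{equation}\label{eq:patch}
\Bigl|i_\alpha(L)-\Bigl\lfloor\frac L{R+1}\Bigr\rfloor i_\alpha(R)\Bigr|\le C\frac LR\log R+CR.
\end{equation}
Thus the upper and lower limits of $i_\alpha(L)/L$ are both within $CR^{-1}\log R$ of $i_\alpha(R)/(R+1)$. Hence $\kappa_\alpha=\lim_{L\to\infty}i_\alpha(L)/L$ exists and is finite.

\emph{Upper bound.} By \eqref{eq:thick} and the lattice Markov property, $\MI_\alpha(A:B_\delta)=\MI_\alpha(\partial A:\Gamma_\delta)$. In particular, the choice of $B_\delta$ does not matter.

Fix $R$. Cut $\partial A$ into $N=|\partial A|/((R+1)\delta)+O(1)$ arcs $X_i$ of length $R\delta$. They are separated by gaps of length $\delta$, except for one gap of length between $\delta$ and $(R+2)\delta$ in each component. Let $Y_i$ consist of the points of $\Gamma_\delta$ at distance $\delta$ from $X_i$. Since $\partial A$ is compact and $C^1$, it is uniformly close to a straight line on the scale $R\delta$. After similarities of ratio $1/\delta$, the pairs $(X_i,Y_i)$ converge in Hausdorff distance to the segments defining $i_\alpha(R)$, uniformly in $i$. As in \eqref{eq:patch}, for small $\delta$,
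\[
\MI_\alpha(A:B_\delta)\le\sum_i\MI_\alpha(X_i:Y_i)+CN\log R+O(R).
\]
By Proposition \ref{prop:mixing}, the law near a patch differs from the plane law by a factor $1+o(1)$ as $\delta\to0$. Similarity invariance and \eqref{eq:germ} now give $\MI_\alpha(X_i:Y_i)\le i_\alpha(R)+o(1)$, uniformly in $i$. Letting $\delta\to0$ and then $R\to\infty$ proves the upper bound.

\emph{Lower bound.} We may take $B_\delta=\{\delta\le\dist(\cdot,A)\le2\delta\}$. Fix a small $\vartheta>0$. For small $\delta$, each patch is within distance $2\vartheta\delta$ of two opposite sides of a rectangle, one contained in $A$ and the other in $B_\delta$. These sides have length $R\delta$ and distance $(1+2\vartheta)\delta$. Monotonicity and Lemma \ref{lem:add} give
\[
\MI_\alpha(A:B_\delta)\ge N\bigl[i_\alpha\bigl(R/(1+2\vartheta)\bigr)-C\log R-o(1)\bigr].
\]
Now let $\delta\to0$, $R\to\infty$ and $\vartheta\to0$, in this order.

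\emph{Positivity.} Let $\Omega=\R^2$ and let $A$ be the closed unit disc. Choose $\lfloor1/(\ell\delta)\rfloor$ equally spaced pairs of closed discs of radius $\delta/2$, one disc in $A$ and one in $B_\delta$, with centres $2\delta$ apart. All pairs have the same value $i_*$ of $\MI_\alpha$, independently of $\delta$. We have $i_*>0$, because the fields in the two discs are correlated. Lemma \ref{lem:add} gives $\MI_\alpha(A:B_\delta)\ge\lfloor1/(\ell\delta)\rfloor(i_*-C\ell^{-\nu})$. Taking $\ell$ large shows that $\kappa_\alpha>0$.
\end{proof}

\begin{remark}
Two disjoint open rectangles with a common side contain parallel segments with an arbitrarily large ratio of length to distance. Their mutual information is therefore infinite, as in the Gaussian case \cite{SF}.
\end{remark}

\begin{remark}
Consider two disjoint closed discs in the plane, with radii $r_1,r_2$ and centres at distance $d$. Their boundaries are M\"obius equivalent to concentric circles whose radii have ratio $e^\mu$, where $\cosh\mu=(d^2-r_1^2-r_2^2)/(2r_1r_2)$. By Theorems \ref{thm:limit} and \ref{thm:area}, $\MI_\alpha$ depends only on $\mu$ and is asymptotic to $2\pi\kappa_\alpha/\mu$ as $\mu\to0$.
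\end{remark}

\subsection{The Area Coefficient}

Since no information is lost in the continuum limit, we can compute the coefficient with the lattice transfer matrix.

\begin{theorem}\label{thm:coefficient}
The coefficients of Theorem \ref{thm:area} satisfy $\kappa_1<\kappa_2=\pi/24$.
\end{theorem}
\begin{proof}
Consider the zero-field measure on the cylinder $(\Z/L\Z)\times\Z$. Let $F_\alpha(L,N)$ be the value of $I_\alpha$ between the rows $0$ and $N$. Cut the rows into patches of length $RN$, with $R$ an integer, separated by gaps of length $N$. As in \eqref{eq:patch}, $F_\alpha$ differs from the sum over the patches by at most $C(L/(RN))\log R+CR$. The law of one patch converges to the plane law as $L\to\infty$. By Theorem \ref{thm:limit} with $a=1/N$, its contribution then converges to $i_\alpha(R)$ as $N\to\infty$. Letting $R\to\infty$, we obtain
\begin{equation}\label{eq:cyl}
\kappa_\alpha=\lim_{N\to\infty}\liminf_{L\to\infty}\frac NLF_\alpha(L,N)=\lim_{N\to\infty}\limsup_{L\to\infty}\frac NLF_\alpha(L,N).
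\end{equation}

\emph{Order two.} Let $\lambda(L)$ be the largest eigenvalue of the symmetric row transfer matrix, and let $T$ be this matrix divided by $\lambda(L)$. Let $\psi_0$ be its positive unit eigenvector. The two rows have joint law $p(x,y)=\psi_0(x)T^N(x,y)\psi_0(y)$ and marginals $\psi_0^2$. Hence
\[
F_2(L,N)=\log\Tr T^{2N}=\log Z_{L,2N}-2N\log\lambda(L),
\]
where $Z_{L,2N}$ is the partition function of the $L\times2N$ torus. Evaluating it with the transfer matrix in the other direction gives
\[
\lim_{L\to\infty}\frac{F_2(L,N)}L=\log\lambda(2N)-2Nf,\qquad f=\lim_{L\to\infty}\frac{\log\lambda(L)}L.
\]
At criticality, Onsager's formula \cite{Ons} reads
\[
\log\lambda(M)=\frac M2\log2+\frac12\sum_{j=1}^M\gamma\Bigl(\frac{(2j-1)\pi}M\Bigr),\qquad\gamma(q)=2\operatorname{arsinh}\bigl(\sin(q/2)\bigr).
\]
The function $\gamma$ is smooth on $[0,2\pi]$, with $\gamma'(0)=1$ and $\gamma'(2\pi)=-1$. The Euler--Maclaurin formula for the midpoint rule yields $\log\lambda(M)-Mf=\pi/(12M)+O(M^{-3})$. This is the familiar finite size term for central charge $1/2$ \cite{BCN,Aff}. Taking $M=2N$ in \eqref{eq:cyl} gives $\kappa_2=\pi/24$.

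\emph{Strict inequality.} Let $p_2(x,y)=T^N(x,y)^2/\Tr T^{2N}$, the law of two opposite rows on the $L\times2N$ torus. Since $p_2=p\,e^{\imath-F_2}$,
\[
F_2-F_1=D_{\mathrm{KL}}(p\|p_2).
\]
We distinguish these two laws by the magnetization of long blocks. Let $L=mkN$ and divide row $0$ into $m$ blocks of length $kN$. Let $S_j$ be the sum of the spins in block $j$, multiplied by $N^{-7/8}$. For large $L$, (F5) gives $\EE_p[S_j^2]\ge ck^{7/4}$. By (F2), $\EE_p[S_j^4]\le3\EE_p[S_j^2]^2$. H\"older's inequality then gives $\EE_p|S_j|\ge ck^{7/8}$.

On the torus, two spins of row $0$ at distance $d\ge1$ have correlation at most $C\min(d,N)^{-1/4}e^{-cd/N}$. Indeed, a random-cluster connection between them needs an arm of length $c\min(d,N)$ at each end. It must also pass at least $cd/N-C$ disjoint stretches of length $N$, in one of the two directions. By (F4), each stretch is blocked by a dual circuit around the short direction with conditional probability at least $c$.

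It follows that $\EE_{p_2}[(\sum_jS_j)^2]\le CL/N=Cmk$. Summing over the $2^m$ choices of signs and using (F2), we get
\[
\log\EE_{p_2}\exp\Bigl[k^{-1/2}\sum_j|S_j|\Bigr]\le m\log2+\frac1{2k}\EE_{p_2}\Bigl[\Bigl(\sum_jS_j\Bigr)^2\Bigr]\le Cm.
\]
The inequality $D_{\mathrm{KL}}(p\|p_2)\ge\EE_p[G]-\log\EE_{p_2}[e^G]$, with $G=k^{-1/2}\sum_j|S_j|$, gives $F_2-F_1\ge m(ck^{3/8}-C)$. Here $c$ and $C$ are absolute. For a fixed large $k$, the right-hand side is at least $m=L/(kN)$. By \eqref{eq:cyl}, $\kappa_2-\kappa_1\ge1/k>0$.
\end{proof}

\section{Conclusion}

The properties described in \cite{SF} for Gaussian fields hold at the planar Ising fixed point. The mutual information of separated compact sets is finite, it is determined by their boundaries, and it diverges for touching rectangles. In addition, it is conformally invariant and is the limit of its lattice counterpart for piecewise $C^1$ sets. For $C^1$ boundaries it obeys a sharp area law, whose coefficients at orders one and two are smaller than those of the free field.

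Several questions remain. We have characterized $\kappa_1$ only as a limit, and we do not know whether it has a closed form. Our results concern the square lattice exactly at criticality. It would be interesting to follow the mutual information along the massive flows away from this point. Finally, Lemma \ref{lem:J} holds on any graph, but the crossing bounds and the gluing in \eqref{eq:mass} use planarity. The three-dimensional fixed point will need a different argument.

\appendix

\section{Disagreement Percolation}\label{app:percolation}

Let $\sigma$ and $\sigma'$ be independent samples of an Ising measure, and put $q=(\sigma-\sigma')/2$. Mark each edge independently with probability $1-e^{-4\beta}$. An edge is open in $\omega$ if it is marked and $q=1$ at both endpoints. The following representation is known \cite{CMR,AHP}; we recall its short proof.

\begin{lemma}\label{lem:rep}
On a finite graph, $\omega$ is positively associated and \eqref{eq:cov} holds. All moments of $q$ are non-negative, and $\mathbf P(x\conn y,\ z\conn w)\le\EE[q_xq_yq_zq_w]$ for $x\ne y$ and $z\ne w$.
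\end{lemma}
\begin{proof}
The configuration $\omega$ is an increasing function of $\sigma$, $-\sigma'$ and the marks, so (F1) gives positive association. Given $\sigma+\sigma'$, the variables $q_x$ on $\{q\ne0\}$ form a zero-field Ising model with coupling $2\beta$. The marked edges whose endpoints have equal non-zero $q$ form its random-cluster configuration. The clusters carry independent uniform signs, and $\omega$ consists of those with sign $+1$. This gives the statements on moments. It also gives $\Cov(\sigma_x,\sigma_y)=2\EE[q_xq_y]=4\mathbf P(x\conn y)$.
\end{proof}

\begin{lemma}\label{lem:mass}
There is $c_0>0$ such that $\mathbf P(G_n(0))\ge c_0$ under the plane measure, for all $n\ge1$.
\end{lemma}
\begin{proof}
Let $\Lambda'$ be the translate of $\Lambda_n$ by $7n$ lattice spacings along an axis. Let $N$ count the pairs $(x,y)\in\Lambda_n\times\Lambda'$ with $x\conn y$. We first work in a much larger box with free boundary conditions. By \eqref{eq:cov} and (F5), $\EE[N]\ge cn^{15/4}$. Lemma \ref{lem:rep}, convexity, (F2) and (F5) give
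\[
\EE[N^2]\le\EE\Bigl[\Bigl(\sum_{\Lambda_n\cup\Lambda'}q_x\Bigr)^4\Bigr]\le\EE\Bigl[\Bigl(\sum_{\Lambda_n\cup\Lambda'}\sigma_x\Bigr)^4\Bigr]\le Cn^{15/2}.
\]
Hence $N\ge cn^{15/4}$ with probability at least $c$.

Let $N_1$ count the vertices of $\Lambda_n$ that are connected to $\partial\Lambda_{3n}$, and define $N_1'$ likewise for $\Lambda'$. Then $N\le N_1N_1'$. The variables $N_1$ and $N_1'$ are local, so we can pass to the plane measure. Translation invariance then gives $\mathbf P(N_1\ge cn^{15/8})\ge c$.

In particular, a $2n\times6n$ rectangle is crossed in the short direction with probability at least $c$. By \cite[Thm.~1]{KST}, for every positively associated bond percolation that is invariant under the symmetries of $\Z^2$, the probability of the long crossing is at least a fixed increasing homeomorphism of $[0,1]$ applied to that of the short one. Four long crossings produce the required circuit. Positive association completes the proof.
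\end{proof}

\section{Replica Overlaps}\label{app:overlap}

Let $W$ be a finite vertex set, and let $\EE_0$ average over independent centred Gaussian variables $h_x$, $x\in W$, of variance $\theta$. With respect to their law, the observation \eqref{eq:obs} has conditional density $L(\sigma)=\exp[\sum_Wh_x\sigma_x-\theta|W|/2]$. For configurations $\sigma^1,\dots,\sigma^k$,
\begin{equation}\label{eq:replica}
\EE_0\Bigl[\prod_iL(\sigma^i)\Bigr]=\exp\Bigl[\theta\sum_{i<j}R_{ij}\Bigr],\qquad R_{ij}=\sum_{x\in W}\sigma_x^i\sigma_x^j.
\end{equation}

In this Appendix, $\EE$ refers to independent copies of the plane measure. Put $R=R_{12}$, and let $\Sigma$ be the covariance matrix of $\sigma_W$. By (F2), the moments of $R$ are bounded by those of the scalar product of two independent Gaussian vectors with covariance $\Sigma$. Thus $\EE[\cosh(\theta R)]\le\det(1-\theta^2\Sigma^2)^{-1/2}$ if $\theta\|\Sigma\|<1$. For $W\subset\Lambda_{6n}$, (F5) gives $\Tr\Sigma^2\le Cn^{7/2}$, and hence
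\begin{equation}\label{eq:cosh}
\EE[\cosh(\theta R)]\le\exp\bigl[C\theta^2n^{7/2}\bigr]\qquad\text{if }\theta n^{7/4}\le c.
\end{equation}

\begin{lemma}\label{lem:good}
Sample $\sigma$ from the plane measure and observe \eqref{eq:obs} on $W=\Lambda_{6n}$. Consider the probability of $G_n(0)$ for the plane measure with added field $h$. It is at least $c_0/2$, except on an event whose probability tends to zero as $\theta n^{7/4}\to0$, uniformly in $n$.
\end{lemma}
\begin{proof}
For an event $G$ of the percolation, put $N_G=\EE[1_GL(\sigma^1)L(\sigma^2)]$. By \eqref{eq:replica},
\[
\EE_0\bigl[(N_G-\mathbf P(G))^2\bigr]\le\EE\Bigl|e^{\theta\sum_{i<j\le4}R_{ij}}-e^{\theta R_{12}}-e^{\theta R_{34}}+1\Bigr|.
\]
This tends to zero by H\"older's inequality and \eqref{eq:cosh}, applied to fixed multiples of $\theta$. For the certain event, $N_G$ equals $Z^2$, where $Z=\EE[L(\sigma)]$. The probability in the statement is $N_{G_n(0)}/Z^2$. Its difference from $\mathbf P(G_n(0))$ therefore tends to zero in probability under the Gaussian law. The actual law of $h$ has density $Z$ with respect to the Gaussian law, and $\EE_0[Z^2]$ is bounded. The Cauchy--Schwarz inequality and Lemma \ref{lem:mass} finish the proof.
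\end{proof}

\begin{lemma}\label{lem:modes}
In the proof of Proposition \ref{prop:screening}, $\lim_{\ell\to0}\limsup_{a\to0}I(h:\sigma_Y|\Pi h)=0$ for each fixed $t$.
\end{lemma}
\begin{proof}
Let $Z_y$ be the average of $L(\sigma)$ under $\PP(\cdot|\sigma_Y=y)$, and let $Z$ be its average under $\PP$. Denote their conditional expectations $\EE_0[\,\cdot\,|\Pi h]$ by $\bar Z_y$ and $\bar Z$. The laws of $\sigma_Y$ given $h$ and given $\Pi h$ have densities $Z_y/Z$ and $\bar Z_y/\bar Z$ with respect to its unconditional law. Both lie in $[c,C]$ by Proposition \ref{prop:mixing}. Their relative entropy is thus bounded by a constant times their total variation distance. The triangle inequality gives
\[
I(h:\sigma_Y|\Pi h)\le C\max_y\EE_0|Z_y-\bar Z_y|.
\]

Put $\bar R=\sum_W(\Pi\sigma^1)_x\sigma_x^2$. As in \eqref{eq:replica}, $\EE_0[(Z_y-\bar Z_y)^2]$ is the average of $e^{\theta R}-e^{\theta\bar R}$ over two independent samples of $\PP(\cdot|\sigma_Y=y)$. On $W$, this law is at most $C$ times the plane law. Using $e^x-e^{x'}\le e^x|x-x'|$, we get
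\[
\EE_0\bigl[(Z_y-\bar Z_y)^2\bigr]\le C\,\EE\bigl[e^{2\theta R}\bigr]^{1/2}\,\EE\bigl[\theta^2(R-\bar R)^2\bigr]^{1/2}.
\]

To bound the first expectation, cut $W$ along a square grid that is fine enough for \eqref{eq:cosh} to apply to each piece with $18\theta$ in place of $\theta$. The number of pieces is bounded in terms of $t$. Divide them into nine classes, such that pieces in one class are two grid spacings apart. By Proposition \ref{prop:mixing}, the joint law of a class is at most a constant $C(t)$ times the product of its marginals. H\"older's inequality over the classes gives $\EE[e^{2\theta R}]\le C(t)$.

The second expectation is at most $\theta^2\|(1-\Pi)\Sigma\|_{\mathrm{HS}}^2$. By (F5), as $a\to0$ this converges to a multiple of the squared $L^2(W\times W)$ distance between $|x-y|^{-1/4}$ and its average in $x$ over the squares $Q_j$. That distance tends to zero with $\ell$.
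\end{proof}

\section{Thin Boundary Layers}\label{app:layers}

We show that a thin layer around a set adds almost no information. A related question for percolation along a smooth curve is treated in \cite{SS}.

\begin{lemma}\label{lem:layer}
Let $K\subset\Omega$ be compact and piecewise $C^1$, with discretization $K_a$. Let $Y=Y_a$ be vertex sets whose distance from $K$ is bounded below. Then
\[
\lim_{r\to0}\limsup_{a\to0}I(\sigma_{K^r}:\sigma_Y|\sigma_{K_a})=0.
\]
\end{lemma}
\begin{proof}
Subdivide the arcs so that each is the graph of a $2$-Lipschitz function over one of the axes. Fix $\epsilon>0$. For small $r$, the set $K^r\setminus K$ is covered by the discs of radius $\epsilon$ around the endpoints and by two one-sided layers along each arc. Up to a lattice symmetry, a layer has the form
\[
X=\{(x,y)\in a\Z^2:x\in I_0,\ \psi(x)<y\le\psi(x)+3r\}\setminus K_a,
\]
where $I_0$ is a compact interval in the interior of the domain of $\psi$, depending on $\epsilon$ but not on $r$. The discs contribute at most $C\epsilon^\nu$, by Proposition \ref{prop:mixing}. By the chain rule, it remains to show that $I(\sigma_X:\sigma_Y|\sigma_Z)\to0$ for fixed $\epsilon$, whenever $Z$ is the union of $K_a$ and some other layers.

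\emph{Localization.} Choose compact intervals $I_0\Subset I_1\Subset I_2$ in the interior of the domain of $\psi$. Choose $\rho>0$ so small that the tubes $\{x\in I_2,\ |y-\psi(x)|\le2\rho\}$ of different arcs are disjoint, lie in $\Omega$, and avoid $Y$ and the other arcs. If the upper half of our tube lies in $K$, then $X$ is empty. Otherwise it is disjoint from $K$, which we now assume.

Let $H$ consist of the vertices of $a\Z^2$ over $I_2$ with $y\le\psi(x)$, together with the vertices of $K_a$ in the tube. Let $T$ consist of the vertices of $H$ with a neighbour over $I_2$ outside $H$. Then $T\subset K_a$. Indeed, if such a vertex were not in $K_a$, the edge to its neighbour would meet the arc and have no endpoint in $K_a$.

Let $U$ consist of the vertices over $I_1$ and outside $H$ with $y<\psi(x)+\rho$. Its outer vertex boundary is contained in $T\cup S$, where $S$ is the part outside $H$, formed by two sides and a lid. We have $X\subset U$, and $U$ avoids $Y\cup Z$. By the chain rule and the Markov property,
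\[
I(\sigma_X:\sigma_Y|\sigma_Z)\le I(\sigma_X:\sigma_S|\sigma_T)=\min_Q\EE\Bigl[D_{\mathrm{KL}}\bigl(\PP(\sigma_X\in\cdot\,|\sigma_S,\sigma_T)\,\big\|\,Q(\cdot|\sigma_T)\bigr)\Bigr],
\]
where $Q$ ranges over probability kernels. The first argument of $D_{\mathrm{KL}}$ is a local Gibbs kernel and does not depend on $\Omega$. By Proposition \ref{prop:mixing}, replacing $\PP$ by the plane measure changes the minimum by at most a bounded factor. We use the plane measure from now on.

A path from $S$ to $H$ that avoids $T$ must leave the vertical strip over $I_2$. It therefore travels a distance of at least $2\rho'$, for some fixed $\rho'>0$. Let $V$ be the part outside $H$ of the outer vertex boundary of $S^{\rho'}\setminus H$. The Markov property and Proposition \ref{prop:mixing} give
\[
\PP(\sigma_S|\sigma_H,\sigma_V)=\PP(\sigma_S|\sigma_T,\sigma_V)\ge c\,\PP(\sigma_S|\sigma_T).
\]
Hence $\PP(\sigma_S|\sigma_H)\ge c\,\PP(\sigma_S|\sigma_T)$. Using the same minimum formula for each value of $\sigma_H$, we obtain
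\[
I(\sigma_X:\sigma_S|\sigma_T)\le C\,I(\sigma_X:\sigma_S|\sigma_H).
\]

\emph{Averaging over translates.} Let $0<\tau<\rho/2$, and let $S_1$ be the part of $S$ with $y>\psi(x)+\tau$. The rest of $S$ lies in two discs of radius $2\tau$ whose centres are at a fixed distance from $X$. For small $\tau$, therefore,
\[
I(\sigma_X:\sigma_S|\sigma_H)\le I(\sigma_X:\sigma_{S_1}|\sigma_H)+C\tau^\nu.
\]

Let $w$ be an upward lattice vector of length between $4r$ and $5r$. For small $a$, we have $H\cup X\subset H+w$. Put $m=\lfloor\tau/(10r)\rfloor$ and $S_*=\bigcup_{0\le j<m}(S_1+jw)$. The set $S_*$ is bounded, and its distance from $H+mw$ is at least $\tau/10$. Translation invariance, the chain rule and Proposition \ref{prop:mixing} give
\[
m\,I(\sigma_X:\sigma_{S_1}|\sigma_H)\le\sum_{j=0}^{m-1}I(\sigma_{H+(j+1)w}:\sigma_{S_*}|\sigma_{H+jw})\le I(\sigma_{H+mw}:\sigma_{S_*})\le C(\tau).
\]
Since $m\to\infty$ as $r\to0$, the Lemma follows by letting $a$, $r$, $\tau$ and $\epsilon$ tend to zero, in this order.
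\end{proof}

\end{document}
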